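\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ga}{\mathsf{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Mean-field neural networks: learning interactions with\\
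a latent dimension independent of the training measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cylindrical neural network sees a probability measure through the integrals of $k$ learned
features. In the mean-square universal approximation theorem of Pham and Warin, this latent
dimension $k$ depends on the training measure. We determine when the dependence can be removed for
translation-invariant interactions, with no limit on the size of the networks. For interactions of
any finite order with bounded continuous kernel, the error under the worst training measure
converges, as $k\to\infty$, exactly to the distance from the interactions generated by bounded
stationary random fields. For a continuous pair kernel of at most quadratic growth, the limit is zero
if and only if the kernel is an exponential polynomial plus a uniform limit of Fourier--Stieltjes
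transforms. For a smoothed distribution function, the worst-case loss equals $1/12$ for every $k$,
which is what a constant predictor achieves. We also construct a smooth three-body interaction that is
approximated at rate $k^{-1/2}$ under every training measure, although no fixed number of Fourier
features or moments can bring its worst-case error below a positive constant.
\end{abstract}

\section{Introduction}

The solutions of mean-field games and mean-field control problems are functions $V(x,\mu)$ of a state
$x\in\R^d$ and of a population distribution $\mu$, see \cite{CD}. To learn such functions, Pham and
Warin \cite{PW} introduced two architectures. The first feeds a histogram of $\mu$ to a feedforward
network. The second, called cylindrical and related to DeepSets \cite{Zah}, has the form
\begin{equation}\label{cyl}
\Nc(x,\mu)=\Psi\big(x,\ip{\varphi}{\mu}\big),\qquad
\varphi:\R^d\to\R^k,\quad \Psi:\R^d\times\R^k\to\R .
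\end{equation}
Its loss is the mean square of $V(X,\mu)-\Nc(X,\mu)$, where $\mu$ is drawn from a training measure
$\nu$ and $X$ is drawn from $\mu$. Theorem 2.2 of \cite{PW} states that, for every $\nu$ and every
continuous square integrable $V$, some latent dimension $k$ makes the loss smaller than a prescribed
tolerance.

The integer $k$ counts the statistics of the population that an agent has to know. One would like it
to depend on $V$ and on the tolerance only, so that a change of training measure requires new features
but not more of them. This holds for the solution of the equation tested in \cite{PW}, a multiple of
$\int\cos(x-y)\mu(\dd y)$, where $k=2$ suffices. It also holds for a Gaussian kernel, by random Fourier
features \cite{RR}. This paper asks how far such a strengthening of the universal approximation theorem
can go.

Our first result, Theorem \ref{thm:main}, concerns translation-invariant interactions of finite order
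with bounded continuous kernel, and their uniform limits. It identifies the error that remains under
the worst training measure when $k\to\infty$. This error equals the distance from $V$ to the
interactions whose kernels are moment functions of bounded stationary random fields. The same limit
is obtained with histogram networks whose bins are learned. The difficulty lies in the lower bound,
since one real feature can store an arbitrary amount of information. We remove this possibility by
mixing the input with a small random measure, drawn by the first data generation method of \cite{PW}.

We then draw two consequences. For continuous pair kernels of at most quadratic growth, the limiting
error is, within a factor $3\sqrt3/2$, the uniform distance from the kernel to the sums of an
exponential polynomial and a Fourier--Stieltjes transform (Theorem \ref{thm:pair}). Features spanning
a translation-invariant space attain this distance. For three-body interactions, such features are no
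longer sufficient: Theorem \ref{thm:three} gives a smooth kernel on which they fail and quadratic
phases succeed.

As an application, we revisit the benchmarks of \cite{PW}. For the distribution function of a density
on $[0,1]$, and for its Gaussian smoothing on $\R$, no latent dimension improves on the constant
predictor $1/2$ in the worst case. All our lower bounds use training measures that depend on $k$, so
they do not conflict with good accuracy under a fixed data generator.

\medskip

\textit{Related works.} Universal approximation by networks of type \eqref{cyl} has been extended to
moment features \cite{War}, to labelled and conditional laws \cite{MPW,AHR}, and to compact subsets of
Wasserstein spaces \cite{YLD}. Size estimates are given in \cite{LYS}. In these results the network
depends on a training measure or on a compact set of inputs, unless the target is assumed to factor
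through finitely many features. The lower bounds of \cite{Wag} on the latent dimension concern the
uniform error.

The closest lower bound that we know is due to Kunsch, Novak and Wnuk \cite{KNW}: a non-compact linear
operator cannot be approximated in norm from a fixed number of non-adaptive random linear
measurements. We borrow their idea of adding noise on a few random coordinates. Compactness is not
the right criterion here, because the output is evaluated at one point at a time: Gaussian convolution
on $\R^d$ is non-compact and yet approximable. The passage from a sketch to an invariant structure, by
duality and averaging, is in the spirit of the theorem of Andoni, Krauthgamer and Razenshteyn on norms
\cite{AKR}. For two variables and messages with finitely many bits, the link with matrix factorization
is known in communication complexity \cite{LS}, and the link between invariant factorizations and
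Fourier--Stieltjes transforms is classical \cite{BF}. Factorizations give sketches for rank queries on
a finite domain \cite{BKMNS}, and \cite{LMW} proves a lower bound for that method. Our three-body
example uses the skew product on the torus, a standard source of non-Fourier multiple correlations
\cite{BHK}. For unbounded kernels we use the maximal volume principle \cite{GT} and a stability property
of the Levi-Civita equation, which goes back to Shulman \cite{Shu}; we prove the versions that we need.
To our knowledge, the three theorems described above are new.

\medskip

Section \ref{sec:main} defines the worst-case errors and states the theorems. Section \ref{sec:cases}
treats the test functions and the semi-linear equation of \cite{PW}. Appendix \ref{sec:app} contains
the proofs of the theorems.

\medskip

\noindent\textbf{Notations.} We write $\Pc_2(\R^d)$ for the Wasserstein space of order two,
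$\ip{\phi}{\mu}=\int\phi\,\dd\mu$ and $|\phi|_\mu^2=\ip{\phi^2}{\mu}$. A training measure $\nu$ is a
Borel probability measure on $\Pc_2(\R^d)$. It is \emph{localized} if one bounded cube contains the
support of $\nu$-almost every $\mu$. Its mean is $\bar\nu=\int\mu\,\nu(\dd\mu)$. For a real Borel
function $V$ on $\R^d\times\Pc_2(\R^d)$, we set
\[
\|V\|_\nu^2=\int|V(\cdot,\mu)|_\mu^2\,\nu(\dd\mu),\qquad
\|V\|_*=\sup_\mu|V(\cdot,\mu)|_\mu=\sup_\nu\|V\|_\nu .
\]
The $L^2$ norm of a random variable is $\|\cdot\|_2$, and $\dist$ is the distance in the supremum norm.

\section{Approximation under all training measures}\label{sec:main}

For $\|V\|_\nu<\infty$, let $e_k(V,\nu)$ be the infimum of $\|V-\Nc\|_\nu$ over the functions
\eqref{cyl}, where $\varphi$ and $\Psi$ are feedforward networks of arbitrary size with tanh, sigmoid
or ReLU activation. Define
\[
e_k(V)=\sup_{\nu:\ \|V\|_\nu<\infty}e_k(V,\nu),\qquad e_\infty(V)=\inf_k e_k(V)=\lim_{k\to\infty}e_k(V).
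\]
The networks may depend on $\nu$. Thus $e_\infty(V)=0$ means exactly that, for each tolerance, the
latent dimension in \cite[Theorem 2.2]{PW} can be chosen independently of $\nu$.

We define $\beta_K(V)$ and $\beta_\infty(V)$ in the same way, with \eqref{cyl} replaced by
$\Phi(x,\mu(C_1),\ldots,\mu(C_K))$. Here $\Phi$ is a feedforward network and $(C_b)_{b\le K}$ is a
partition of $\R^d$ into possibly empty Borel sets, both depending on $\nu$. These are histogram
networks with learned bins.

\subsection{Interactions of finite order}

A \emph{bounded interaction} of order $r$ is a function
\begin{equation}\label{inter}
V(x,\mu)=\int w(x-y_1,\ldots,x-y_r)\,\mu(\dd y_1)\cdots\mu(\dd y_r),
\end{equation}
where $w$ is bounded and continuous. Since dummy variables may be added to $w$, the bounded
interactions of all orders form a vector space.

A \emph{stationary field} is a jointly measurable random function $g:\R^d\to[-1,1]^q$ whose
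finite-dimensional distributions are invariant under translations. Let $\Sc$ be the set of functions
\begin{equation}\label{stat}
U(x,\mu)=\E\big[P\big(g(x),\ip{g}{\mu}\big)\big],
\end{equation}
where $q\ge1$, $g$ is a stationary field and $P$ is a real polynomial on $\R^q\times\R^q$. These are
bounded interactions, whose kernels are linear combinations of moment functions of $g$ (Lemma
\ref{lem:stat}). Put
\[
\Delta(V)=\inf_{U\in\Sc}\|V-U\|_* .
\]

\begin{Theorem}\label{thm:main}
Let $V$ be a bounded interaction, or a uniform limit of bounded interactions on
$\R^d\times\Pc_2(\R^d)$. Then
\[
e_\infty(V)=\beta_\infty(V)=\Delta(V).
\]
Moreover, for all $k\ge1$ and $\varepsilon>0$, some localized training measure $\nu$ satisfies
$e_k(V,\nu)\ge\Delta(V)-\varepsilon$.
\end{Theorem}

\noindent\textbf{Proof.} This is proved in Appendix \ref{app:main}. \hfill$\Box$

\medskip

Hence, for this class, features adapted to $\nu$ have the same limiting worst-case error as features
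sampled from a stationary law that ignores $\nu$. The identity $e_\infty=\Delta$ does not extend to all
bounded Lipschitz translation-invariant functions, see Remark \ref{rem:cauchy}.

\subsection{Pair interactions}

For a continuous kernel with $|w(z)|\le C(1+|z|^2)$, set
\[
V_w(x,\mu)=\int w(x-y)\,\mu(\dd y).
\]
Let $\Bc$ be the space of real Fourier--Stieltjes transforms $f(z)=\int e^{i\xi\cdot z}m(\dd\xi)$, with
$m$ a finite complex measure. Its uniform closure is known as the Eberlein algebra. It contains the
continuous functions vanishing at infinity and the almost periodic functions. Let $\Ec$ be the space of
real exponential polynomials, that is, of continuous functions whose translates span a
finite-dimensional space.

\begin{Theorem}\label{thm:pair}
Let $w$ be continuous on $\R^d$, with at most quadratic growth. Then, in $[0,\infty]$,
\[
\frac{2}{3\sqrt3}\,\dist(w,\Ec+\Bc)\ \le\ e_\infty(V_w)\ \le\ \dist(w,\Ec+\Bc).
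\]
In particular, $e_\infty(V_w)=0$ if and only if $w$ is the sum of an exponential polynomial and a
uniform limit of Fourier--Stieltjes transforms. If $w$ is bounded, the inequalities also hold with
$\Bc$ in place of $\Ec+\Bc$.
\end{Theorem}

\noindent\textbf{Proof.} This is proved in Appendix \ref{app:pair}. \hfill$\Box$

\subsection{A second-order interaction beyond Fourier features}

Call $\varphi:\R^d\to\R^k$ an \emph{invariant system} if its components are continuous and span a
translation-invariant space. Examples are the Fourier features $(\cos\xi_j\cdot y,\sin\xi_j\cdot y)_j$
with arbitrary frequencies, and the monomials up to a given degree. The upper bound in Theorem
\ref{thm:pair} is obtained with invariant systems. This is special to order one.

Let $d=1$. Fix a nonzero even function $\chi\in C_c^\infty((-\frac14,\frac14))$ with values in $[0,1]$,
and define
\begin{equation}\label{w3}
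\kappa(s,t)=\frac{\int\chi(u)\chi(u+s)\chi(u+t)\,\dd u}{\int\chi(u)^3\,\dd u},\qquad
w(z_1,z_2)=\sum_{n\in\Z}\cos(n^2)\,\kappa(z_1-n,z_2+n).
\end{equation}
The terms have disjoint supports, so $w$ is smooth, and it is bounded together with each of its
derivatives.

\begin{Theorem}\label{thm:three}
Let $V$ be the interaction of order two with kernel \eqref{w3}.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that $e_k(V)\le Ck^{-1/2}$ for all $k\ge1$.
\item[(ii)] For every $k\ge1$ there is a localized training measure $\nu$ such that
$\|V-\Nc\|_\nu\ge1/40$ whenever $\Nc$ has the form \eqref{cyl} with $\varphi$ an invariant system and
$\Psi$ Borel.
\end{enumerate}
\end{Theorem}

\noindent\textbf{Proof.} This is proved in Appendix \ref{app:three}. \hfill$\Box$

\section{Test cases}\label{sec:cases}

\subsection{Mean-field functions on the line}

We use the labels of \cite[Section 3]{PW}. Cases A and C depend on $\mu$ through its first two moments,
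so their error $e_2$ is zero by Lemma \ref{lem:borel}. Case B, built on a superquantile, is outside the
scope of our theorems.

\paragraph{Case D: $w(z)=|z|$.} Here $e_k(V_w)=\infty$ for every $k$. Indeed, distinct translates of
$w$ are linearly independent, so there is an invertible matrix $(|x_i-y_j|)$ of size $k+2$. Dilating
the points makes its least singular value arbitrarily large, and Lemma \ref{lem:sv} applies.

\paragraph{Case E: the distribution function.} Let $F(x,\mu)=\mu((-\infty,x])$, and let $\Ga$ be the
standard normal distribution function. The interaction $V_\Ga$ is a smooth version of $F$. It
satisfies the assumptions of \cite[Theorem 2.2]{PW} for every $\nu$.

\begin{Corollary}\label{cor:E}
For every $k\ge1$, one has $e_k(V_\Ga)^2=1/12$. The supremum of $e_k(F,\nu)^2$ over the training
measures carried by absolutely continuous laws on $[0,1]$ is also $1/12$. In both cases the constant
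$1/2$ is an optimal predictor in the worst case.
\end{Corollary}

\noindent\textbf{Proof.} \textit{Step 1.} Let $U\in\Sc$ be given by \eqref{stat}, and let $\mu_R$ be
uniform on $[0,R]$. By the mean ergodic theorem, $\ip{g}{\mu_R}$ converges in $L^2$ to a random vector
$\bar g$. For fixed $x$, the averages of $g(x+\cdot)$ have the same limit, so the law of
$(g(x),\bar g)$ does not depend on $x$. Since $P$ is Lipschitz on the cube, $U(x,\mu_R)$ converges
uniformly in $x$ to the constant $c=\E[P(g(0),\bar g)]$. On the other hand,
\[
V_\Ga(Ru,\mu_R)=\int_0^1\Ga(R(u-v))\,\dd v\longrightarrow u,\qquad u\in[0,1].
\]
Hence $\|V_\Ga-U\|_*^2\ge\int_0^1(u-c)^2\dd u\ge1/12$. Theorem \ref{thm:main} gives
$e_k(V_\Ga)^2\ge1/12$.

\smallskip
\noindent\textit{Step 2.} Let $\zeta$ be centered normal with variance $1/2$. Let $T\mu$ be the law of
$\Ga(Y+\zeta)$, with $Y\sim\mu$ independent of $\zeta$. It has a density on $[0,1]$, and
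\[
V_\Ga(x,\mu)=\E\big[F(\Ga(x+\zeta),T\mu)\big].
\]
Given a network $\Nc$ as in \eqref{cyl}, put $\widetilde\Nc(x,\mu)=\E[\Nc(\Ga(x+\zeta),T\mu)]$. This
function is cylindrical, with the $k$ bounded features $y\mapsto\E[\varphi(\Ga(y+\zeta))]$. Jensen's
inequality gives
\[
\|V_\Ga-\widetilde\Nc\|_\nu\le\|F-\Nc\|_{T_\#\nu}.
\]
With Lemma \ref{lem:borel}, this transfers the lower bound of Step 1 to $F$. Conversely, $F(X,\mu)$ is
uniform on $[0,1]$ when $\mu$ has no atoms and $X\sim\mu$. Thus $\Nc=1/2$ has loss $1/12$ for $F$, and
the same inequality shows that its loss for $V_\Ga$ is at most $1/12$. \hfill$\Box$

\subsection{A semi-linear PDE on Wasserstein space}

The equation of \cite[Section 4.3]{PW} is built from a $C^2$ kernel $w$ on $\R$ of quadratic growth, and
its solution is $v(t,\cdot,\cdot)=e^{T-t}V_w$. Theorem \ref{thm:pair} therefore lists all the kernels
for which, at each accuracy, one latent dimension serves all training measures. The kernel $w=\cos$
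used in \cite{PW} belongs to the list. For $w=\Ga$, the worst-case loss at time $t$ is exactly
$e^{2(T-t)}/12$ for every $k$. This obstruction concerns the architecture, so it applies to local and
global algorithms alike.

\begin{Remark}\label{rem:test}
The following test is convenient. Let $w$ be bounded, and let $\sigma_R$ be probability measures such
that $\int w(z)e^{i\xi\cdot z}\sigma_R(\dd z)\to0$ for every $\xi$. By dominated convergence,
$\int wf\,\dd\sigma_R\to0$ for all $f\in\Bc$, whence
\begin{equation}\label{test}
\liminf_{R\to\infty}\int(w-f)^2\dd\sigma_R\ \ge\ \liminf_{R\to\infty}\int w^2\,\dd\sigma_R .
\end{equation}
For example, take the radial extension $w(z)=\cos|z|$ of the above kernel to $d\ge2$. Let $\sigma_R$ be
the law of $t\theta$, with $t$ and $\theta$ independent and uniform on $[0,R]$ and on the unit sphere.
The test applies because $|\xi\cdot\theta|\ne1$ almost surely. So $\dist(w,\Bc)^2\ge1/2$, and
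$e_k(V_w)^2\ge2/27$ for all $k$, whereas $e_2(V_w)=0$ when $d=1$.
\end{Remark}

\appendix

\section{Proofs of the approximation theorems and lower bounds}\label{sec:app}

\subsection{Preliminary lemmas}

\begin{Lemma}\label{lem:borel}
Let $\|V\|_\nu<\infty$. The value of $e_k(V,\nu)$ is unchanged if $\Psi$ ranges over all Borel functions
and $\varphi$ over all Borel functions of at most quadratic growth. Likewise, $\Phi$ may be any Borel
function in the definition of $\beta_K$. In particular, $e_K(V)\le\beta_K(V)$.
\end{Lemma}

\noindent\textbf{Proof.} By \cite[Theorem 1]{Hor}, networks with one hidden layer and a bounded
nonconstant activation are dense in $L^p$ of every finite measure on a Euclidean space, for
$1\le p<\infty$. As $t_+-(t-1)_+$ is bounded, bounded continuous networks are dense for each of our
activations.

Let $(\Psi,\varphi)$ be a Borel pair with finite error. Then $\Psi$ is square integrable under the law
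of $(X,\ip{\varphi}{\mu})$, so we may replace it by a bounded continuous network at arbitrarily small
cost. Next, truncate $\varphi$ and approximate the truncations in $L^1(\bar\nu)$. This gives networks
$\varphi_j$ such that $\ip{\varphi_j}{\mu}\to\ip{\varphi}{\mu}$ in $\nu$-probability, and the errors
converge by dominated convergence. The argument for $\Phi$ is the same as for $\Psi$. \hfill$\Box$

\begin{Lemma}\label{lem:stat}
Every $U\in\Sc$ is a bounded interaction. For $s\in[0,1]$, the function
$z\mapsto U(0,s\delta_0+(1-s)\delta_z)$ belongs to $\Bc$.
\end{Lemma}

\noindent\textbf{Proof.} By stationarity and the continuity of translations in $L^2_{\rm loc}$,
\[
\E|g(z)-g(0)|^2=\E\int_{[0,1]^d}|g(a+z)-g(a)|^2\dd a\longrightarrow0\qquad\text{as }z\to0 .
\]
The moment functions of $g$ are thus bounded, continuous and translation-invariant. Expanding $P$ gives
the first claim. It also shows that the function in the second claim is a linear combination of terms
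$\E[H(z)G(0)]$, where $G$ and $H$ are monomials in $g$. By polarization,
\[
\E[H(z)G(0)]=\frac14\sum_{l=0}^3 i^l\,\E\Big[(H+i^lG)(z)\,\overline{(H+i^lG)(0)}\Big].
\]
Each expectation on the right is continuous and positive definite in $z$, hence a Fourier--Stieltjes
transform by Bochner's theorem. \hfill$\Box$

\begin{Lemma}\label{lem:part}
Let $V$ be given by \eqref{inter}, with $r\ge1$ and $|w|\le1$. Let $X_1,\ldots,X_n$ be independent with
law $\mu$, and let $\mu^n$ be their empirical measure. For $\eta\in\Pc_2(\R^d)$ and $\lambda\in[0,1]$,
\[
|V(x,(1-\lambda)\mu+\lambda\eta)-V(x,\mu)|\le2r\lambda,\qquad
\|V(X_1,\mu^n)-V(X_1,\mu)\|_2\le\frac{4r}{\sqrt n}.
\]
\end{Lemma}

\noindent\textbf{Proof.} For the first bound, replace the $r$ factors of $\mu^{\otimes r}$ one at a time.
For the second, write the difference as the average over $(i_1,\ldots,i_r)$ of
$w(X_1-X_{i_1},\ldots,X_1-X_{i_r})-V(X_1,\mu)$, and expand the square. A product of two such terms has
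mean zero if its $2r$ indices are distinct and different from $1$. The other products are bounded by
$4$, and their proportion is at most $r(2r+1)/n$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $e_k^{\rm loc}(V)\le e_k(V)$ be the supremum of $e_k(V,\nu)$ over localized $\nu$. The main step
replaces $k$ real features by a number of bins that does not depend on $\nu$.

\begin{Proposition}\label{prop:bins}
Let $k,r\ge1$ and $\delta\in(0,1)$. There are integers $n\ge2$ and $K$, depending only on
$(k,r,\delta)$, with the following property. Let $V$ be given by \eqref{inter} with $|w|\le1$, and let
$\nu$ be localized. Then there are a Borel partition $(C_b)_{b\le K}$ of $\R^d$ and Borel functions
$h_{b_2,\ldots,b_n}:\R^d\to[-1,1]$ such that
\begin{equation}\label{binpoly}
H(x,\mu)=\sum_{b_2,\ldots,b_n=1}^K h_{b_2,\ldots,b_n}(x)\prod_{i=2}^n\mu(C_{b_i})
\end{equation}
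satisfies $\|V-H\|_\nu\le e_k^{\rm loc}(V)+4\delta$.
\end{Proposition}

\noindent\textbf{Proof.} Put $e=e_k^{\rm loc}(V)\le1$. Choose $\lambda\in(0,1)$ and $n\ge2$, then
$m\ge2$, then $\tau$, such that
\begin{equation}\label{param}
2\Big(\frac1{\sqrt{1-\lambda}}-1\Big)+2r\lambda+\frac{4r}{\sqrt n}\le\delta,\qquad
2\sqrt{\frac{n(k+1)}{m+1}}\le\delta,\qquad \tau=\frac{\lambda\delta}{2m^2}.
\end{equation}
Set $K=1+\lfloor(1+4/\tau)^{k+1}\rfloor$.

\smallskip
\noindent\textit{Step 1: a perturbed training measure.} Draw $\mu\sim\nu$ and, given $\mu$, independent
points $X_1,\ldots,X_n$ of law $\mu$. Independently, draw $Y=(Y_1,\ldots,Y_m)$ with law
$\bar\nu^{\otimes m}$, and an independent vector $\pi$ uniform on the probability simplex of $\R^m$. Let
$\nu'$ be the law of
\[
\mu'=(1-\lambda)\mu^n+\lambda\sum_{j=1}^m\pi_j\delta_{Y_j}.
\]
Since $\nu'$ is localized, there is $\Nc$ of the form \eqref{cyl} with $\|V-\Nc\|_{\nu'}\le e+\delta$.
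After clipping, we may assume $|\Psi|\le1$. The inequality $\mu'\ge(1-\lambda)\mu^n$ and the symmetry
of the $X_i$ give
\[
\|V(X_1,\mu')-\Nc(X_1,\mu')\|_2\le\frac{e+\delta}{\sqrt{1-\lambda}} .
\]
By Lemma \ref{lem:part} and \eqref{param}, it follows that
$\|V(X_1,\mu)-\Nc(X_1,\mu')\|_2\le e+2\delta$. Now average over $\pi$ alone, and define
\[
\Psi_Y(x,z)=\E_\pi\Big[\Psi\Big(x,(1-\lambda)z+\lambda\sum_{j=1}^m\pi_j\varphi(Y_j)\Big)\Big].
\]
By Jensen's inequality,
\begin{equation}\label{smooth}
\big\|V(X_1,\mu)-\Psi_Y(X_1,\ip{\varphi}{\mu^n})\big\|_2\le e+2\delta .
\end{equation}

\smallskip
\noindent\textit{Step 2: the perturbation covers most feature vectors.} Put
$\hat\varphi=(1,\varphi)\in\R^{k+1}$ and
\[
Z_Y=\Big\{\sum_{j=1}^m t_j\hat\varphi(Y_j):\ \max_j|t_j|\le1\Big\}.
\]
Among any $m+1$ vectors of $\R^{k+1}$, choose a basis of their span with maximal volume. By Cramer's
rule, each remaining vector has coordinates in $[-1,1]$ in this basis. So at most $k+1$ of the vectors
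fail to be a combination of the others with coefficients in $[-1,1]$. For each $i$, the points
$X_i,Y_1,\ldots,Y_m$ are independent with the same law $\bar\nu$. By symmetry, the event
$A=\{\hat\varphi(X_i)\notin Z_Y\text{ for some }i\le n\}$ has probability at most $n(k+1)/(m+1)$.

Let $a(Y)$ be the norm in \eqref{smooth}, computed conditionally on $Y$. By Jensen's inequality and
\eqref{param}, the mean of $a(Y)+2\Prob(A\mid Y)^{1/2}$ is at most $e+3\delta$. We fix a value of $Y$
such that
\begin{equation}\label{fixY}
a(Y)+2\,\Prob(A\mid Y)^{1/2}\le e+3\delta .
\end{equation}
This does not change the law of $(\mu,X_1,\ldots,X_n)$.

\smallskip
\noindent\textit{Step 3: construction of the bins.} The set $Z_Y$ is the unit ball of a norm on a space
of dimension at most $k+1$. The volumetric bound covers it by $K-1$ translates of $\frac\tau2Z_Y$. We
obtain a Borel partition $(D_b)_{b<K}$ of $Z_Y$ with $D_b-D_b\subset\tau Z_Y$. Set
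$C_b=\hat\varphi^{-1}(D_b)$ for $b<K$, and let $C_K$ be the rest of $\R^d$. Pick one point in each
nonempty bin, and denote by $x^*$ the point picked in the bin of $x$. Put
\[
z=\frac1n\sum_{i=1}^n\varphi(X_i),\qquad z^*=\frac1n\sum_{i=1}^n\varphi(X_i^*).
\]
Outside $A$, the vector $(0,z-z^*)$ lies in $\tau Z_Y$. Thus $z-z^*=\sum_jt_j\varphi(Y_j)$ with
$\sum_jt_j=0$ and $|t_j|\le\tau$. Replacing $z^*$ by $z$ in the definition of $\Psi_Y$ therefore amounts
to replacing $\pi$ by $\pi+s$, where $s=(1-\lambda)t/\lambda$. The vector $\pi+s$ is uniform on a
translate of the simplex within the same hyperplane. Its total variation distance from $\pi$ is the
probability that it leaves the simplex. As $\pi_j$ has a density bounded by $m-1$, this probability is
at most
\[
\sum_{j=1}^m\Prob(\pi_j<\tau/\lambda)\le m^2\tau/\lambda=\delta/2 .
\]
Hence $|\Psi_Y(X_1,z)-\Psi_Y(X_1,z^*)|\le\delta+2\cdot\mathbf 1_A$, and \eqref{fixY} gives
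\[
\|V(X_1,\mu)-\Psi_Y(X_1,z^*)\|_2\le e+4\delta .
\]
The variable $\Psi_Y(X_1,z^*)$ has the form $h_{b_2,\ldots,b_n}(X_1)$, where $b_i$ is the bin of $X_i$.
Its conditional expectation given $(\mu,X_1)$ is $H(X_1,\mu)$. Jensen's inequality completes the proof.
\hfill$\Box$

\medskip

We now prove the theorem.

\smallskip
\noindent\textit{Step 1: upper bound.} Let $U\in\Sc$ be given by \eqref{stat}, and let $M$ be the
maximum of $|P|$ on $[-1,1]^{2q}$. For independent copies $g_1,\ldots,g_N$ of $g$, set
\[
U_N(x,\mu)=\frac1N\sum_{j=1}^NP\big(g_j(x),\ip{g_j}{\mu}\big).
\]
For every $\nu$, Fubini's theorem gives $\E\|U-U_N\|_\nu^2\le M^2/N$. Choosing a realization and using
Lemma \ref{lem:borel}, we get
\begin{equation}\label{MC}
e_{qN}(V)\le\|V-U\|_*+M/\sqrt N .
\end{equation}
In the integrals $\ip{g_j}{\mu}$, round each coordinate of $g_j$ to the nearest multiple of $1/N$. This
changes $U_N$ by at most $C_P/N$, where $C_P$ depends only on $P$. The new integrals are linear in the
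masses of at most $(2N+1)^{qN}$ common level sets. Letting $N\to\infty$ and minimizing over $U$, we
obtain $e_\infty(V)\le\beta_\infty(V)\le\Delta(V)$.

It remains to show that $\Delta(V)\le e_k^{\rm loc}(V)$ for every $k$. Both sides are positively
homogeneous in $V$ and $1$-Lipschitz for the supremum norm. We may therefore assume that $V$ is given by
\eqref{inter} with $|w|\le1$.

\smallskip
\noindent\textit{Step 2: a compact set of fields.} Fix $\delta\in(0,1)$, take $n$ and $K$ from
Proposition \ref{prop:bins}, and put $\gamma=e_k^{\rm loc}(V)+4\delta$ and $q=K+K^{n-1}$. Collect the
indicators of the bins and the functions $h_{b_2,\ldots,b_n}$ into one map $g:\R^d\to[-1,1]^q$. Then
\eqref{binpoly} reads $P(g(x),\ip{g}{\mu})$, where the polynomial $P$ does not depend on $\nu$ and is
linear in its first argument.

Let $\Omega$ be the set of elements of $L^\infty(\R^d)^q$ with values in $[-1,1]^q$. It is compact and
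metrizable for the weak-$*$ topology, and translations act on it by homeomorphisms. For $g\in\Omega$,
define $g(x)$ coordinatewise as the upper limit, as $j\to\infty$, of the averages of $g$ on the balls of
center $x$ and radius $1/j$. This representative is jointly Borel in $(g,x)$ and commutes with
translations. For a probability measure $Q$ on $\Omega$, put
\[
U_Q(x,\mu)=\int P\big(g(x),\ip{g}{\mu}\big)\,Q(\dd g),\qquad
J(Q,\mu)=|V(\cdot,\mu)-U_Q(\cdot,\mu)|_\mu^2 .
\]
The set $\mathcal Q$ of translation-invariant $Q$ is nonempty, convex and weakly compact, and
$U_Q\in\Sc$ for $Q\in\mathcal Q$.

Let $\mathcal A$ be the set of absolutely continuous probability measures with compact support. For
$\mu\in\mathcal A$ and $\phi\in L^2(\mu)$, the map
\[
g\longmapsto\int\phi(x)P\big(g(x),\ip{g}{\mu}\big)\mu(\dd x)=P\big(\ip{\phi g}{\mu},\ip{g}{\mu}\big)
\]
is continuous on $\Omega$. Writing the norm of $L^2(\mu)$ as a supremum over its unit ball shows that
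$J(\cdot,\mu)$ is convex and lower semicontinuous on the probability measures on $\Omega$.

\smallskip
\noindent\textit{Step 3: averaging over translations.} Take $\mu_1,\ldots,\mu_L\in\mathcal A$ and
probability weights $p_1,\ldots,p_L$. Let $\nu_R$ be the law obtained by choosing $\mu_l$ with
probability $p_l$ and translating it by an independent vector $a$, uniform on $[0,R]^d$. Apply
Proposition \ref{prop:bins} to $\nu_R$. Denote by $g_R$ the resulting element of $\Omega$, and by $Q_R$
the law of $g_R(\cdot+a)$. Since $V$ is translation-invariant, Jensen's inequality gives
\[
\sum_{l=1}^L p_l\,J(Q_R,\mu_l)\le\gamma^2 .
\]
A fixed translation changes $Q_R$ by $O(1/R)$ in total variation. So any weak limit point $Q$ of $Q_R$,
as $R\to\infty$, lies in $\mathcal Q$. By lower semicontinuity, it satisfies the same inequality.

\smallskip
\noindent\textit{Step 4: one field for all measures.} We use the minimax theorem \cite{Fan}: if a real
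function is convex and lower semicontinuous in a variable ranging over a compact convex set, and affine
in a second variable ranging over a convex set, then the minimum in the first variable and the supremum
in the second commute. Apply it to $\int J(Q,\mu)\,p(\dd\mu)$, with $Q\in\mathcal Q$ and $p$ a finitely
supported probability measure on $\mathcal A$. By Step 3, there is $Q\in\mathcal Q$ such that
$J(Q,\mu)\le\gamma^2$ for all $\mu\in\mathcal A$.

By Lemma \ref{lem:stat}, $V-U_Q$ is a bounded interaction, of some order $r'$. Hence $J(Q,\mu)$ is the
integral of a bounded continuous function against $\mu^{\otimes(2r'+1)}$, and it is weakly continuous in
$\mu$. As $\mathcal A$ is weakly dense, we conclude that $\Delta(V)\le\|V-U_Q\|_*\le\gamma$. Letting
$\delta\to0$ ends the proof. \hfill$\Box$

\begin{Remark}\label{rem:cauchy}
Indyk's Cauchy sketch \cite{Ind} shows that a restriction on $V$ is needed. Let $d=1$ and
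$\Lambda(y)=(1-|y|)_+$, and define
\[
p_j^u(\mu)=\int\Lambda(y+u-j)\,\mu(\dd y),\qquad
D_u(\mu)=\sum_{j\in\Z}|p_j^u(\mu)-p_{j+1}^u(\mu)|,\qquad
V(\mu)=\int_0^1e^{-D_u(\mu)}\dd u .
\]
This function is bounded, translation-invariant and Lipschitz for the Wasserstein distance. Take $u$
uniform on $[0,1]$ and independent standard Cauchy variables $c_j$. The feature
$\varphi(y)=\sum_j(c_j-c_{j-1})\Lambda(y+u-j)$ has at most quadratic growth almost surely. Given $u$,
its integral against $\mu$ is Cauchy with scale $D_u(\mu)$. So $V(\mu)=\E[\cos\ip{\varphi}{\mu}]$, and
averaging $k$ copies gives $e_k(V)\le k^{-1/2}$.

Now let $\mu$ be uniform on $\{1,\ldots,N\}$, so that $D_u(\mu)\le2/N$. For fixed $n$ and $N\to\infty$,
the $n$ points of $\mu^n$ are at mutual distance at least $4$ with probability tending to one, and then
$D_u(\mu^n)\ge1$. For $U\in\Sc$, Lemma \ref{lem:part} gives
$\|V(\mu)-V(\mu^n)\|_2\le2\|V-U\|_*+C_U/\sqrt n$. Therefore $\Delta(V)\ge(1-e^{-1})/2$, although
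$e_\infty(V)=0$.
\end{Remark}

\subsection{Proof of Theorem \ref{thm:pair}}\label{app:pair}

Two lemmas reduce the problem to bounded kernels. We write $s_{\min}$ for the least singular value of a
square matrix.

\begin{Lemma}\label{lem:sv}
Let $n=k+2$. Every matrix $M=(w(x_i-y_j))_{i,j\le n}$ satisfies
$s_{\min}(M)^2\le2^{n+6}n^3e_k(V_w)^2$.
\end{Lemma}

\noindent\textbf{Proof.} Let $\nu$ be the law of
$\mu_\pi=\frac1{2n}\sum_i\delta_{x_i}+\frac12\sum_j\pi_j\delta_{y_j}$, with $\pi$ uniform on the
probability simplex of $\R^n$. Given $\Nc$ as in \eqref{cyl}, choose a unit vector $v\in\R^n$ such that
$\sum_jv_j=0$ and $\sum_jv_j\varphi(y_j)=0$. The event $\{\min_j\pi_j\ge1/(2n)\}$ has probability
$2^{1-n}$. On this event $\pi'=\pi+v/(2n)$ lies in the simplex, and
\[
\Nc(\cdot,\mu_{\pi'})=\Nc(\cdot,\mu_\pi),\qquad V_w(x_i,\mu_{\pi'})-V_w(x_i,\mu_\pi)=\frac{(Mv)_i}{4n}.
\]
Both measures dominate $\frac1{2n}\sum_i\delta_{x_i}$. The squared errors at $\mu_\pi$ and $\mu_{\pi'}$
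thus add up to at least $|Mv|^2/(64n^3)$. Integrating over the event gives
$2\|V_w-\Nc\|_\nu^2\ge2^{1-n}s_{\min}(M)^2/(64n^3)$. \hfill$\Box$

\begin{Lemma}\label{lem:LC}
Let $w$ be continuous and $n\ge2$. Suppose that $s_{\min}\big((w(x_i-y_j))_{i,j\le n}\big)\le C<\infty$
for all choices of the points. Then $w-p$ is bounded for some $p\in\Ec$.
\end{Lemma}

\noindent\textbf{Proof.} Put $W(x,y)=w(x-y)$. For a locally bounded kernel $F$ and
$\rho,\sigma\in C_c^\infty(\R^d)$, we denote by $\rho F$, $F\sigma$ and $\rho F\sigma$ the integrals of
$F$ against $\rho(x)$, against $\sigma(y)$, and against both. A kernel is said to have finite rank if
the form $\rho F\sigma$ has finite rank. It is then almost everywhere a finite sum of products of
locally bounded functions.

\smallskip
\noindent\textit{Step 1: $W$ is a kernel of finite rank plus a bounded one.} Restrict $x$ and $y$ to
$[-T,T]^d$. If all minors of $W$ of size $n-1$ vanish there, put $E_T=0$. Otherwise, choose a submatrix
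$M_0$ of size $n-1$ with maximal $|\det M_0|$. Let $M_{xy}$ be $M_0$ bordered by the row $x$ and the
column $y$, and put $E_T(x,y)=\det M_{xy}/\det M_0$. By the Schur complement formula, $W-E_T$ has rank
at most $n-1$ on the cube. If $E_T(x,y)\ne0$, Cramer's rule bounds the entries of $M_{xy}^{-1}$ by
$1/|E_T(x,y)|$. Hence $|E_T(x,y)|\le n\,s_{\min}(M_{xy})\le nC$.

Extend $E_T$ by zero, and take a weak-$*$ limit point $E\in L^\infty(\R^{2d})$ as $T\to\infty$. With
$R=W-E$, all determinants $\det(\rho_iR\sigma_j)_{i,j\le n}$ vanish. So $R$ has finite rank.

\smallskip
\noindent\textit{Step 2: two invariant subspaces.} The spaces
\[
I=\{\rho:\ \rho W\in L^\infty\},\qquad I'=\{\sigma:\ W\sigma\in L^\infty\}
\]
are translation-invariant. They have finite codimension in $C_c^\infty(\R^d)$ by Step 1. We claim that
some $E'\in L^\infty(\R^{2d})$ satisfies
\begin{equation}\label{agree}
\rho W\sigma=\rho E'\sigma,\qquad\rho\in I,\ \sigma\in I' .
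\end{equation}
After a change of basis among the functions of $y$, write $R=\sum_ia_i\otimes u_i+\sum_jc_j\otimes v_j$,
where the $v_j$ are bounded and the $u_i$ are linearly independent modulo $L^\infty$. Let $A$ be the span
of the $a_i$. For $\rho\in I$, the function $\rho R$ is bounded, so $\rho$ annihilates $A$.

Next, change basis in the span of the $c_j$, which keeps the $v_j$ bounded. We may assume that
$c_j\in A+\gamma_j$ with $\gamma_j$ bounded for $j\le j_0$, and that the remaining $c_j$ are linearly
independent modulo $A+L^\infty$. For $\sigma\in I'$, the function $R\sigma$ is bounded, so $\sigma$
annihilates $v_j$ for $j>j_0$. Thus $E'=E+\sum_{j\le j_0}\gamma_j\otimes v_j$ satisfies \eqref{agree}.

\smallskip
\noindent\textit{Step 3: averaging.} By the invariance of $W$, $I$ and $I'$, identity \eqref{agree} holds
for each translate $E'(x+a,y+a)$. It therefore holds for their average over $a\in[0,T]^d$, and for a
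weak-$*$ limit point of these averages as $T\to\infty$. The limit is invariant under simultaneous
translations of $x$ and $y$, so it equals $w_0(x-y)$ almost everywhere for some
$w_0\in L^\infty(\R^d)$.

Put $h=w-w_0$. The form defined by $h(x-y)$ vanishes on $I\times I'$, so it has finite rank. Consequently
$\{h*\sigma:\sigma\in C_c^\infty(\R^d)\}$ is a finite-dimensional translation-invariant space of smooth
functions. By mollification, $h$ lies in its closure in $L^1_{\rm loc}$. Hence $h$ agrees almost
everywhere with an element $p$ of this space. Then $p\in\Ec$, and $w-p$ is continuous and essentially
bounded, hence bounded. \hfill$\Box$

\medskip

We now prove the theorem.

\smallskip
\noindent\textit{Step 1: upper bound.} Let $p\in\Ec$ and $f\in\Bc$ be such that $w-p-f$ is bounded. Then
$p$ has at most quadratic growth. The functions $y\mapsto p(x-y)$ span a space of finite dimension
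$l$. Taking a basis of this space as features represents $V_p$ exactly in the form \eqref{cyl}.

Using the polar decomposition of its spectral measure, write $f(z)=M\,\E[\cos(\xi\cdot z+\alpha)]$, with
$M\ge0$ and a random pair $(\xi,\alpha)$. The integral of $\cos(\xi\cdot(x-y)+\alpha)$ against
$\mu(\dd y)$ requires two features. Averaging $N$ independent copies, as for \eqref{MC}, gives
\[
e_{l+2N}(V_w)\le\|w-p-f\|_\infty+M/\sqrt N .
\]
This proves the upper bounds. The features used form an invariant system.

\smallskip
\noindent\textit{Step 2: bounded kernels.} Let $w$ be bounded and $U\in\Sc$. For
$\mu_z=\frac13\delta_0+\frac23\delta_{-z}$, the function $f(z)=U(0,\mu_z)$ lies in $\Bc$ by Lemma
\ref{lem:stat}. Since $\mu_z\ge\frac13\delta_0$ and $\Bc$ contains the constants,
\[
\|V_w-U\|_*\ge\frac1{\sqrt3}\sup_z\Big|\frac13w(0)+\frac23w(z)-f(z)\Big|\ge\frac2{3\sqrt3}\dist(w,\Bc).
\]
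By Theorem \ref{thm:main}, $e_k^{\rm loc}(V_w)\ge\frac2{3\sqrt3}\dist(w,\Bc)$ for all $k$.

\smallskip
\noindent\textit{Step 3: general kernels.} We may assume $e_\infty(V_w)<\infty$. By Lemmas \ref{lem:sv}
and \ref{lem:LC}, $w=p+w_0$ with $p\in\Ec$ and $w_0$ bounded and continuous. Subtracting the exact
representation of $V_p$, which uses $l$ features, and applying Step 2, we obtain for every $k$
\[
e_k(V_w)\ge e_{k+l}^{\rm loc}(V_{w_0})\ge\frac2{3\sqrt3}\dist(w_0,\Bc)\ge\frac2{3\sqrt3}\dist(w,\Ec+\Bc).
\]
This is the required lower bound. Finally, $\dist(w,\Ec+\Bc)=0$ implies $e_\infty(V_w)=0$, and the last
display then gives $\dist(w_0,\Bc)=0$. So $w$ has the stated form exactly when $e_\infty(V_w)=0$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:three}}\label{app:three}

\noindent\textit{Step 1: a stationary field with quadratic phase.} Let $\theta,\vartheta$ be uniform on
$\R/2\pi\Z$ and $u$ uniform on $[0,1)$, all independent. Put $G_n=\exp(i(n^2/2+n\theta+\vartheta))$.
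Replacing $n$ by $n+1$ amounts to applying the measure-preserving map
$(\theta,\vartheta)\mapsto(\theta+1,\vartheta+\theta+\frac12)$, so the sequence $(G_n)$ is stationary.
The real and imaginary parts of
\[
g_0(x)=\sum_{n\in\Z}\chi(x+u-n)\,\overline{G_n}^{\,2},\qquad g_1(x)=\sum_{n\in\Z}\chi(x+u-n)\,G_n
\]
then form a stationary field on $\R$. The expectation $\E[\overline{G_l}^{\,2}G_aG_b]$ is zero unless
$(a,b)=(l+n,l-n)$ for some $n$, in which case it equals $e^{in^2}$. Summing over $l$ and integrating in
$u$ gives
\[
\E[g_0(x)g_1(y_1)g_1(y_2)]=\Big(\int\chi^3\Big)\sum_{n\in\Z}e^{in^2}\kappa(y_1-x-n,\,y_2-x+n).
\]
Since $w$ is even, $V(x,\mu)=(\int\chi^3)^{-1}\,\mathrm{Re}\,\E[g_0(x)\ip{g_1}{\mu}^2]$. Thus $V\in\Sc$,
and (i) follows from \eqref{MC} and the boundedness of $V$.

\smallskip
\noindent\textit{Step 2: symmetrization about the state.} Let $\epsilon$ take the values $0,1,-1$ with
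probabilities $\frac15,\frac25,\frac25$. Let $S(x,\mu)$ be the law of $\epsilon(Y-x)$, with $Y\sim\mu$
independent of $\epsilon$, and define
\[
\widetilde V(x,\mu)=V(0,S(x,\mu)).
\]
This is a bounded interaction. Its kernel is $\E[w(\epsilon_1z_1,\epsilon_2z_2)]$, where
$\epsilon_1,\epsilon_2$ are independent copies of $\epsilon$. For an integer $n\ge1$ and
$\mu_n=\frac15\delta_0+\frac45\delta_n$, we have
$S(0,\mu_n)=\frac9{25}\delta_0+\frac8{25}(\delta_n+\delta_{-n})$. On $\Z^2$, the kernel is
$w(a,b)=\cos(a^2)\mathbf 1_{\{a+b=0\}}$. Therefore
\[
\widetilde V(0,\mu_n)=\frac{81}{625}+\frac{128}{625}\cos(n^2).
\]
For $U\in\Sc$, the sequence $U(0,\mu_n)$ is the restriction of an element of $\Bc$, by Lemma
\ref{lem:stat}. By Weyl's theorem, the averages of $e^{i(jn^2+\xi n)}$ over $1\le n\le R$ tend to zero
for every real $\xi$ and every nonzero integer $j$. So \eqref{test} applies to $\cos(n^2)$, with
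$\sigma_R$ uniform on $\{1,\ldots,R\}$, and its right-hand side is $1/2$. As $\mu_n\ge\frac15\delta_0$,
we find
\[
\Delta(\widetilde V)\ge\frac1{\sqrt5}\cdot\frac{128}{625\sqrt2}>\frac{\sqrt5}{40}.
\]
By Theorem \ref{thm:main}, there is a localized $\tilde\nu$ such that
$e_{2k}(\widetilde V,\tilde\nu)\ge\sqrt5/40$.

\smallskip
\noindent\textit{Step 3: invariant systems can compute the symmetrization.} Draw $\mu\sim\tilde\nu$ and
$X\sim\mu$, and let $\nu$ be the law of $S(X,\mu)$. It is localized. If $\varphi$ is an invariant system,
then $\varphi(y+a)=A(a)\varphi(y)$ for some continuous matrix function $A$. With
$\check\varphi(y)=\varphi(-y)$, it follows that
\[
\ip{\varphi}{S(x,\mu)}=\tfrac15\varphi(0)+\tfrac25A(-x)\ip{\varphi}{\mu}+\tfrac25A(x)\ip{\check\varphi}{\mu}.
\]
Hence, for any Borel $\Psi$, the function $\widetilde\Nc(x,\mu)=\Nc(0,S(x,\mu))$ is cylindrical with $2k$
features. They can be set to zero outside a bounded interval, since $\tilde\nu$ is localized. Using
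$S(x,\mu)\ge\frac15\delta_0$ and Lemma \ref{lem:borel}, we conclude that
\[
\|V-\Nc\|_\nu\ge\frac1{\sqrt5}\|\widetilde V-\widetilde\Nc\|_{\tilde\nu}
\ge\frac1{\sqrt5}\,e_{2k}(\widetilde V,\tilde\nu)\ge\frac1{40}.
\]
This proves (ii). \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{CD} R. Carmona, F. Delarue, Probabilistic Theory of Mean Field Games with Applications I--II,
Springer, 2018.

\bibitem{PW} H. Pham, X. Warin, Mean-field neural networks: learning mappings on Wasserstein space,
Neural Networks 168 (2023), arXiv:2210.15179.

\bibitem{Zah} M. Zaheer, S. Kottur, S. Ravanbakhsh, B. P\'oczos, R. Salakhutdinov, A. Smola, Deep sets,
Advances in Neural Information Processing Systems 30 (2017).

\bibitem{RR} A. Rahimi, B. Recht, Random features for large-scale kernel machines, Advances in Neural
Information Processing Systems 20 (2007).

\bibitem{War} X. Warin, Quantile and moment neural networks for learning functionals of distributions,
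arXiv:2303.11060.

\bibitem{MPW} S. Mekkaoui, H. Pham, X. Warin, Learning operators on labelled conditional distributions
with applications to mean field control of non exchangeable systems, arXiv:2603.21683.

\bibitem{AHR} N. Agram, R. Hmioui, J. Rems, A cylindrical neural approximation theorem for conditional
laws of McKean--Vlasov equations with common noise, arXiv:2608.08040.

\bibitem{YLD} S. Yao, E. Levin, M. D\'iaz, Any-dimensional invariant universality, arXiv:2605.23156.

\bibitem{LYS} L. Lyu, X. Yu, H. Schaeffer, MVNN: a measure-valued neural network for learning
McKean--Vlasov dynamics from particle data, arXiv:2604.00333.

\bibitem{Wag} E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, I. Posner, Universal approximation of
functions on sets, J. Mach. Learn. Res. 23 (2022).

\bibitem{KNW} R. Kunsch, E. Novak, M. Wnuk, Randomized approximation of summable sequences -- adaptive
and non-adaptive, arXiv:2308.01705.

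\bibitem{AKR} A. Andoni, R. Krauthgamer, I. Razenshteyn, Sketching and embedding are equivalent for
norms, SIAM J. Comput. 47 (2018), arXiv:1411.2577.

\bibitem{LS} N. Linial, A. Shraibman, Lower bounds in communication complexity based on factorization
norms, Random Structures Algorithms 34 (2009).

\bibitem{BF} M. Bo\.zejko, G. Fendler, Herz--Schur multipliers and completely bounded multipliers of the
Fourier algebra of a locally compact group, Boll. Un. Mat. Ital. A (6) 3 (1984).

\bibitem{BKMNS} J. Bulanek, R. Kumar, R. Meka, J. Nelson, T. Sarlos, A matrix factorization approach in
turnstile streaming, arXiv:2607.28819.

\bibitem{LMW} H. Lin, V. Mirrokni, D. Woodruff, A near-optimal lower bound for prefix-matrix
factorizations, arXiv:2608.08238.

\bibitem{BHK} V. Bergelson, B. Host, B. Kra, Multiple recurrence and nilsequences, Invent. Math. 160
(2005).

\bibitem{GT} S. Goreinov, E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank
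matrices, Contemp. Math. 280 (2001).

\bibitem{Shu} E. Shulman, Group representations and stability of functional equations, J. London Math.
Soc. (2) 54 (1996).

\bibitem{Hor} K. Hornik, Approximation capabilities of multilayer feedforward networks, Neural Networks
4 (1991).

\bibitem{Fan} K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. USA 39 (1953).

\bibitem{Ind} P. Indyk, Stable distributions, pseudorandom generators, embeddings, and data stream
computation, J. ACM 53 (2006).

\end{thebibliography}

\end{document}
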